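# A short proof of the bounds on the minimal backward error in LSQR

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiránek and Titley-Peloquin showed that, in exact arithmetic, the minimal backward error of an LSQR iterate in the Frobenius norm lies between the backward errors of two bidiagonal least squares problems. They also showed that both bounds improve monotonically and become exact after finitely many steps. We derive all these inequalities from one comparison lemma, whose proof is a single substitution. The expression for the backward error on which the lemma rests is derived from the definition. The argument needs no singular value interlacing, no completion of orthonormal bases, and no separate treatment of the lower and upper bounds.

**Keywords** linear least squares, LSQR, Golub-Kahan bidiagonalization, backward error.

**Mathematics Subject Classification** 65F10, 65F20, 65G50.

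## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. A vector $x$ solves the least squares (LS) problem $\min_x\|b-Ax\|_2$ exactly when $A^T(b-Ax)=0$. For an arbitrary $x\in\mathbb R^n$ and a weight $0<\theta<\infty$, fixed throughout, the *minimal backward error* is

$$
\mu(A,b,x)\equiv\min_{\Delta A,\Delta b}\Big\{\|[\Delta A,\theta\Delta b]\|_F:\ (A+\Delta A)^T\big[b+\Delta b-(A+\Delta A)x\big]=0\Big\}.\tag{1}
$$

This paper concerns the bounds on (1) that Jiránek and Titley-Peloquin [3, Theorem 5.1] obtained for the iterates of LSQR [4] in exact arithmetic. Their proof takes as given the singular value formula of Waldén, Karlson and Sun [6]. For the lower bound it distinguishes two cases, completes the Golub-Kahan bases to orthogonal matrices, and applies interlacing to a block matrix. A second argument gives the upper bound.

Here we start from (1) and write $\mu^2$ as a minimum over the unit *ball*. Contractions map unit balls into unit balls, so two problems linked by contractions can be compared directly. The two matrix relations of the bidiagonalization are links of this kind. One gives the lower bound and the other gives the upper bound. The only result we quote without proof is the orthonormality of the Golub-Kahan vectors.

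Section 2 collects the facts about LSQR that we need. Section 3 contains the comparison lemma, and Section 4 the theorem and its proof.

We write $e_j$ for the $j$-th column of an identity matrix. A *contraction* is a matrix $C$, possibly rectangular, with $\|C\|_2\le1$. The contraction $J_j\equiv[I_j,0]^T\in\mathbb R^{(j+1)\times j}$ appends a zero to a vector. For a vector $r\neq0$ we put $r^\dagger\equiv r^T/\|r\|_2^2$, and $0^\dagger\equiv0$. The smallest singular value of a matrix $N$ with no more rows than columns is $\sigma_{\min}(N)=\min_{\|p\|_2=1}\|N^Tp\|_2$.

## 2 The LSQR iterates

LSQR is built on the Golub-Kahan recurrences $\beta_1u_1=b$, $\alpha_1v_1=A^Tu_1$ and

$$
\beta_{j+1}u_{j+1}=Av_j-\alpha_ju_j,\qquad \alpha_{j+1}v_{j+1}=A^Tu_{j+1}-\beta_{j+1}v_j,\qquad j=1,2,\dots
$$

Each coefficient on the left is the 2-norm of the corresponding right-hand side. If it vanishes, we take the new vector to be zero, and then all later vectors and coefficients vanish too. In exact arithmetic, which we assume throughout, the nonzero $u_i$ are orthonormal, and so are the nonzero $v_i$ [1, 4]. If $s$ denotes the number of nonzero $v_i$, then

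$$
s\le n,\qquad \alpha_{s+1}=0,\tag{2}
$$

and all the matrices $U_j\equiv[u_1,\dots,u_j]$ and $V_j\equiv[v_1,\dots,v_j]$ are contractions. With

$$
B_j\equiv\begin{bmatrix}\alpha_1&&\\ \beta_2&\ddots&\\ &\ddots&\alpha_j\\ &&\beta_{j+1}\end{bmatrix}\in\mathbb R^{(j+1)\times j},\qquad \bar B_j\equiv[B_j,\alpha_{j+1}e_{j+1}],
$$

the recurrences read

$$
b=U_{j+1}\beta_1e_1,\qquad AV_j=U_{j+1}B_j,\qquad \bar B_jV_{j+1}^T=U_{j+1}^TA.\tag{3}
$$

For $1\le k\le s$, the $k$-th LSQR iterate is $x_k\equiv V_ky_k$, where $y_k$ minimizes $\|\beta_1e_1-B_ky\|_2$. Put $r_k\equiv b-Ax_k$ and $t_k\equiv\beta_1e_1-B_ky_k$. For $j\ge k$, let $y^{(j)}\in\mathbb R^j$ and $t^{(j)}\in\mathbb R^{j+1}$ be $y_k$ and $t_k$ padded with zeros. Then

$$
t^{(j)}=\beta_1e_1-B_jy^{(j)}=\beta_1e_1-\bar B_jy^{(j+1)},\tag{4}
$$

and (3) together with orthonormality gives

$$
r_k=U_{j+1}t^{(j)},\qquad t^{(j)}=U_{j+1}^Tr_k,\qquad \|t^{(j)}\|_2=\|r_k\|_2,\qquad \|y^{(j)}\|_2=\|x_k\|_2.\tag{5}
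$$

A breakdown does not affect (5). Among $u_1,\dots,u_{k+1}$ and $v_1,\dots,v_k$, only $u_{k+1}$ can vanish. In that event the last entry $-\beta_{k+1}e_k^Ty_k$ of $t_k$ vanishes as well.

## 3 Comparing minimal backward errors

Our first lemma restates the characterization of $\mu$ due to Waldén, Karlson and Sun [6]; see also Sun [5] and the formulas recalled in [2, (2) and (4)]. The idea of classifying perturbations by the direction of the perturbed residual comes from [6]. We give a complete proof.

**Lemma 3.1.** *For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $x\in\mathbb R^n$, put $r\equiv b-Ax$ and $\tau\equiv\theta/\sqrt{1+\theta^2\|x\|_2^2}$. Then*

$$
\mu(A,b,x)^2=\min_{\|p\|_2\le1}\varphi(p),\qquad \varphi(p)\equiv\|A^Tp\|_2^2+\tau^2\big(\|r\|_2^2-(r^Tp)^2\big).\tag{6}
$$

*Proof.* Let $\Delta\equiv[\Delta A,\theta\Delta b]$ and $z\equiv[x^T,-1/\theta]^T$, so that $\|z\|_2=1/\tau$ and the perturbed residual is $r-\Delta z$. The constraint in (1) holds if and only if this residual is a multiple of some $p$ with $\|p\|_2\in\{0,1\}$ and $(A+\Delta A)^Tp=0$. In terms of the orthogonal projector $P\equiv I-pp^T$, this means

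$$
p^T\Delta A=-p^TA,\qquad P\Delta z=Pr.\tag{7}
$$

For a fixed such $p$, every $\Delta$ satisfying (7) has

$$
\|\Delta\|_F^2=\|p^T\Delta\|_2^2+\|P\Delta\|_F^2\ \ge\ \|A^Tp\|_2^2+\tau^2\|Pr\|_2^2=\varphi(p).
$$

The choice $\Delta=-pp^T[A,0]+\tau^2Prz^T$ satisfies (7) and gives equality. Thus $\mu^2$ is the minimum of $\varphi$ over $\|p\|_2\in\{0,1\}$. The rest of the ball gives no smaller value, because $\varphi(\gamma p)=(1-\gamma^2)\varphi(0)+\gamma^2\varphi(p)$ for $0\le\gamma\le1$. $\square$

The singular value formula of [6] can be read off from this proof. With $\omega\equiv\tau\|r\|_2$ and $N\equiv[A,\omega(I-rr^\dagger)]$, we have $\varphi(0)=\omega^2$, and $\varphi(p)=\|N^Tp\|_2^2$ for unit vectors $p$. Hence

$$
\mu(A,b,x)=\min\{\omega,\sigma_{\min}(N)\}.\tag{8}
$$

We use (8) only to identify our bounds with the expressions in [3].

The next lemma supplies every inequality of the theorem. Its substitution extends the one used for the upper bound in [3], where the map is an isometry and so preserves the unit sphere. On the ball, any contraction is allowed.

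Hallman [2] gives two related facts. One is the upper bound obtained by compressing the rows of the problem to a subspace containing the residual [2, (14)]. The other is a maximum principle [2, Theorem 1], which gives lower bounds by restricting the columns. That principle is proved by indefinite trace minimization and the hyperbolic CS decomposition. We use neither fact.

**Lemma 3.2.** *Let $(A,b,x)$ and $(A',b',x')$, possibly of different sizes, have residuals $r\equiv b-Ax$ and $r'\equiv b'-A'x'$. Suppose that $\|x'\|_2=\|x\|_2$, that $\|r'\|_2=\|r\|_2$, and that*

$$
AD=CA',\qquad r=Cr'\tag{9}
$$

*for some contractions $C$ and $D$. Then $\mu(A',b',x')\le\mu(A,b,x)$.*

*Proof.* The two problems have the same $\tau$ and the same residual norm in (6). Given $\|p\|_2\le1$, put $p'\equiv C^Tp$. Then

$$
\|p'\|_2\le1,\qquad r'^Tp'=r^Tp,\qquad \|A'^Tp'\|_2=\|D^TA^Tp\|_2\le\|A^Tp\|_2 .
$$

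So the objective in (6) for the primed problem is at most $\varphi(p)$ at $p'$. $\square$

## 4 Bounding $\mu(x_k,\theta)$

Fix $1\le k\le s$ and write $\mu(x_k,\theta)\equiv\mu(A,b,x_k)$. For $d\ge0$ and $j=k+d$, the estimates of [3, (36)] are

$$
\underline\mu_d\equiv\mu\big(B_j,\beta_1e_1,y^{(j)}\big),\qquad \bar\mu_d\equiv\mu\big(\bar B_j,\beta_1e_1,y^{(j+1)}\big).\tag{10}
$$

By (4), (5) and (8), they coincide with the expressions in [3, (37)], namely

$$
\begin{aligned}
\underline\mu_d&=\min\big\{\omega_k,\ \sigma_{\min}\big([B_j,\ \omega_k(I-tt^\dagger)]\big)\big\},\\
\bar\mu_d&=\min\big\{\omega_k,\ \sigma_{\min}\big([\bar B_j,\ \omega_k(I-tt^\dagger)]\big)\big\},
\end{aligned}\tag{11}
$$

where $t\equiv t^{(j)}$ and $\omega_k\equiv\theta\|r_k\|_2/\sqrt{1+\theta^2\|x_k\|_2^2}$.

**Theorem 4.1** (Jiránek and Titley-Peloquin [3, Theorem 5.1]). *For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $0<\theta<\infty$, let $x_k$, $1\le k\le s$, be an LSQR iterate in exact arithmetic. Then the estimates (10), or equivalently (11), satisfy*

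$$
\underline\mu_d\le\mu(x_k,\theta)\le\bar\mu_d\qquad\text{for all }d\ge0.\tag{12}
$$

*Moreover, with $l\equiv s-k\le n-k$,*

$$
0=\underline\mu_0\le\dots\le\underline\mu_l=\mu(x_k,\theta)=\bar\mu_l\le\dots\le\bar\mu_0.\tag{13}
$$

*Proof.* By (4) and (5), every problem involved has an approximate solution of norm $\|x_k\|_2$ and a residual of norm $\|r_k\|_2$. Lemma 3.2 therefore applies to each row of the following table, in which $j=k+d$.

| $AD=CA'$ | $r=Cr'$ | Conclusion |
|---|---|---|
| $AV_j=U_{j+1}B_j$ | $r_k=U_{j+1}t^{(j)}$ | $\underline\mu_d\le\mu(x_k,\theta)$ |
| $\bar B_jV_{j+1}^T=U_{j+1}^TA$ | $t^{(j)}=U_{j+1}^Tr_k$ | $\mu(x_k,\theta)\le\bar\mu_d$ |
| $B_{j+1}J_j=J_{j+1}B_j$ | $t^{(j+1)}=J_{j+1}t^{(j)}$ | $\underline\mu_d\le\underline\mu_{d+1}$ |
| $\bar B_jJ_{j+1}^T=J_{j+1}^T\bar B_{j+1}$ | $t^{(j)}=J_{j+1}^Tt^{(j+1)}$ | $\bar\mu_{d+1}\le\bar\mu_d$ |
| $B_sJ_s^T=I\bar B_s$ | $t^{(s)}=It^{(s)}$ | $\bar\mu_l\le\underline\mu_l$ |

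The first two rows are (3) and (5), and they give (12). The next two say that the first $j$ columns of $B_{j+1}$ are $B_j$ with a zero row appended, and that the first $j+1$ rows of $\bar B_{j+1}$ are $[\bar B_j,0]$. The last row says that $\bar B_s=[B_s,0]$, which follows from (2). Combined with (12), it gives $\underline\mu_l=\mu(x_k,\theta)=\bar\mu_l$. Finally, $\underline\mu_0=0$ because $y_k$ solves the LS problem with data $(B_k,\beta_1e_1)$. $\square$

## 5 Conclusion

In exact arithmetic, the lower bound, the upper bound, their monotonicity and their finite termination are five instances of the relation (9). Once the backward error is written as the minimum (6), the substitution $p\mapsto C^Tp$ proves all five.

The proof makes no assumption on the rank of $A$ and covers both kinds of breakdown of the bidiagonalization. The optimality of $y_k$ enters only in $\underline\mu_0=0$. All other assertions of Theorem 4.1 therefore hold for any vector $x_k=V_ky_k$ with $y_k\in\mathbb R^k$.
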